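# Prediction Markets, Coalition Posteriors, and the Pivotal Mechanism

Claude

*Autonomous unpublished manuscript*

## Abstract

In a direct-revelation prediction market, agents report their signals and the market computes the probability of an event. Scoring the posterior of each coalition gives a cooperative game. Conitzer proved that any assignment of posteriors in $(0,1)$ to the coalitions can occur. We determine exactly how likely it can be: the largest probability, over all finite models, is a minimum over orders of the agents of a product of probability ratios. For $n$ agents and posteriors in $[\delta,1-\delta]$, with $0<\delta<1/2$ fixed, the worst case is $(\delta/(1-\delta))^n$. It drops to $n^{-n}e^{O(n)}$ if signals must be binary, as in Conitzer's construction, or independent. We then study mechanisms whose payments depend only on the coalition posteriors and the outcome, and that are truthful across priors. For a continuous strictly proper scoring rule, and under a weakening of translation covariance, we show that truthfulness forces an agent's payment to be affine in the scores she can affect. Within this class, we axiomatize the pivotal information mechanism with incentive compatibility in place of the decomposition axiom.

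## 1 Introduction

The purpose of a *prediction market* [15] is to turn information held by many agents into a probability for an event. Conitzer [6] studies markets in which agents hand over that information directly. A common prior then assigns a posterior to every coalition, and this assignment is called the *pre-characteristic function*. Applying a proper scoring rule to it produces a cooperative game, from which payments can be computed. He proves two theorems. First, every function from coalitions to $(0,1)$ is the pre-characteristic function at some signal profile of some instance. Second, two axioms, the individual agent property and weak decomposition, single out the *pivotal information mechanism*. This mechanism pays each agent the change in score caused by adding her report to all the others.

The first theorem leaves open how often a given function can arise. For example, suppose that an event has prior probability $1/2$. Agent 1's signal raises this to $3/4$, agent 2's signal lowers it to $1/4$, and the two together leave it at $1/2$. A belief can move from $1/2$ to $3/4$ with probability at most $2/3$, and back with probability at most $1/2$. Revealing agent 1's signal first therefore shows that this pattern has probability at most $1/3$.

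Every order of the agents gives a bound of this kind. We prove that the smallest of these bounds is always attained (Theorem 1). This contains Conitzer's first theorem, and it also settles the case where posteriors may equal 0 or 1. The gain requires a different construction: with binary signals, or with independent ones, the worst-case probability decays factorially rather than exponentially (Theorem 2).

Bounds along a single sequence of observations are well known. One step is the basic calculation of Bayesian persuasion [12], and Davis [7] computes the largest probability that a belief swings repeatedly between two levels. Arieli et al. [1] characterize the feasible joint distributions of individual agents' posteriors. Here, one prior must serve all $n!$ sequences at once. For entire distributions of posteriors, feasibility along each chain is in general not enough [5]. Our construction uses secret sharing [11], a technique brought to information design by Galperti and Perego [8] and Babichenko et al. [2]. Our contribution is the choice of what to share, which makes the bound tight.

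We then turn to Conitzer's second theorem. Weak decomposition requires payments to be differences of a certain form, and one would like to derive this form from incentives, as Green and Laffont [9] did for Groves mechanisms [10]. Marginal contributions and the Shapley value are known to be truthful [6], and Sim et al. [14] prove truthfulness of semivalues in Bayesian learning. Zheng et al. [16] characterize truthful data valuations, but only among linear ones. We derive linearity, assuming that payments depend only on posteriors and the outcome and satisfy an invariance condition that we call *shift neutrality* (Theorem 3). Payments need not be continuous. This leads to a new axiomatization of the pivotal mechanism (Theorem 4). It does not formally contain Conitzer's, which needs only one prior; we require truthfulness across all priors that give the event the same probability.

## 2 Background

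This section fixes notation for scoring rules and for the model.

### 2.1 Proper scoring rules

Let $x=1$ if the event happens and $x=0$ otherwise. A function $f:(0,1)\times\{0,1\}\to\mathbb R$ is *weakly proper* if, for every $q$, the expression $qf(\hat q,1)+(1-q)f(\hat q,0)$ is maximized at $\hat q=q$. It is *strictly proper* if this maximizer is unique. We fix a continuous strictly proper rule $s$, such as the quadratic [4] or logarithmic rule.

Write $\omega(q)=q/(1-q)$. For $q<q'$, let $\Delta_x=f(q',x)-f(q,x)$. Weak properness at $q$ and at $q'$ gives

$$\omega(q)\Delta_1\le-\Delta_0\le\omega(q')\Delta_1,\tag{1}$$

and hence $\Delta_1\ge0$. For $s$, these inequalities are strict. Thus $s(\cdot,1)$ is strictly increasing and $s(\cdot,0)$ is strictly decreasing. Moreover, the function $\tau$ defined by $\tau(s(q,1))=-s(q,0)$ is strictly convex, because the slopes of two consecutive chords meeting at $s(q,1)$ lie strictly on either side of $\omega(q)$.

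### 2.2 The state-based model

The set of agents is $N=\{1,\ldots,n\}$. We write $C+j$ for $C\cup\{j\}$ and $C-j$ for $C\setminus\{j\}$. An *instance* consists of finite signal sets $\Theta_1,\ldots,\Theta_n$ and a prior $P$ over *states* $(\theta,x)$, where $\theta=(\theta_1,\ldots,\theta_n)$. Agent $j$ observes $\theta_j$. This is the model of [6] with the signals included in the state.

A profile $\theta$ is *possible* if $P(\theta)>0$. Its pre-characteristic function is

$$\pi_\theta(C)=P(x=1\mid\theta_C),\qquad C\subseteq N.$$

When these posteriors lie in $(0,1)$, outcome $x$ gives the cooperative game $v_x(C)=s(\pi_\theta(C),x)-s(\pi_\theta(\emptyset),x)$.

## 3 The probability of a pre-characteristic function

### 3.1 Unrestricted signals

For $\psi:2^N\to[0,1]$, write $\psi_1=\psi$ and $\psi_0=1-\psi$.

**Definition 1** *For $j\notin C$, let*

$$\lambda(C,j)=\min_{x:\ \psi_x(C+j)>0}\frac{\psi_x(C)}{\psi_x(C+j)}.$$

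*The* order bound *of $\psi$ is*

$$\rho(\psi)=\min_{(j_1,\ldots,j_n)}\ \prod_{k=1}^n\lambda(\{j_1,\ldots,j_{k-1}\},j_k),$$

*where the minimum is over all orders of the agents.*

**Theorem 1** *For every $\psi:2^N\to[0,1]$, the maximum of $P(\pi_\theta=\psi)$ over all instances exists and equals $\rho(\psi)$.*

**Proof**: Consider any instance. Let $A_C$ be the event that $\pi_\theta(D)=\psi(D)$ for all $D\subseteq C$. This event is determined by $\theta_C$, and on it the posterior of $C$ is $\psi(C)$. So the probability that $A_C$ occurs with outcome $x$ is $P(A_C)\psi_x(C)$. Because $A_{C+j}\subseteq A_C$, for both outcomes we have

$$P(A_{C+j})\psi_x(C+j)\le P(A_C)\psi_x(C).$$

Hence $P(A_{C+j})\le\lambda(C,j)P(A_C)$. Multiplying along a minimizing order gives $P(A_N)\le\rho(\psi)$.

To attain the bound, we may assume $\rho(\psi)>0$. Define

$$m(\emptyset)=1,\qquad m(C)=\min_{j\in C}m(C-j)\lambda(C-j,j),$$

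so that $m(N)=\rho(\psi)$. Let $m_x(C)=m(C)\psi_x(C)$. Then

$$m_x(C+j)\le m(C)\lambda(C,j)\psi_x(C+j)\le m_x(C).$$

So each $m_x$ is nonincreasing under inclusion. Summing over $x$ shows that $m(C)\ge m(N)>0$.

Draw $x$ with probability $m_x(\emptyset)$, and then draw $u$ uniformly from $(0,m_x(\emptyset))$. For each coalition $T$, let $b_T=1$ if $u\le m_x(T)$, and $b_T=0$ otherwise. These bits have two properties:

1. The probability that $b_C=1$ and the outcome is $x$ equals $m_x(C)$.
2. We have $b_C=1$ if and only if $b_T=1$ for all $T\subseteq C$.

Next, independently for each nonempty $T$, choose a vector in $\{0,1\}^T$ uniformly among those with parity $b_T$. Give each member of $T$ her own coordinate. An agent's signal is the list of bits she receives. The joint distribution of $(\theta,x)$ is our instance.

Fix a coalition $C$, and condition on $x$ and all the $b_T$. If $T\not\subseteq C$, the coordinates of $T$'s vector seen by $C$ are uniform. If $T\subseteq C$, then $C$ sees the whole vector, which is uniform subject to its parity. The likelihood of $\theta_C$ is therefore a constant times the indicator that the observed parities equal $(b_T)_{\emptyset\ne T\subseteq C}$. Since $b_\emptyset=1$ always, Bayes' rule gives

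$$\pi_\theta(C)=P\big(x=1\mid(b_T)_{T\subseteq C}\big).$$

Now suppose $b_N=1$, which has probability $m(N)=\rho(\psi)$. Then every $b_T$ is 1. By the two properties, for every $C$,

$$\pi_\theta(C)=P(x=1\mid b_C=1)=\frac{m_1(C)}{m(C)}=\psi(C).$$

So $P(\pi_\theta=\psi)\ge\rho(\psi)$. ∎

The same proof applies to any finite set of outcomes, with $\psi_x(C)$ the probability that $C$ is to assign to outcome $x$. The recursion for $m$ computes $\rho(\psi)$ without enumerating the orders.

For $0<\delta<1/2$, define the *alternating function* $\psi^\delta$ to be $\delta$ on coalitions of even size and $1-\delta$ on coalitions of odd size.

**Corollary 1** *A function $\psi:2^N\to[0,1]$ occurs in some instance if and only if $\psi(C)\in\{0,1\}$ implies $\psi(D)=\psi(C)$ for all $D\supseteq C$. Every function with values in $[\delta,1-\delta]$ occurs in some instance with probability at least $(\delta/(1-\delta))^n$. For $\psi^\delta$, no larger probability is possible.*

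**Proof**: The first condition says exactly that every $\lambda(C,j)$ is positive. For values in $[\delta,1-\delta]$ we have $\lambda(C,j)\ge\delta/(1-\delta)$, with equality throughout for $\psi^\delta$. ∎

In particular, any pattern of posteriors within $\epsilon$ of $1/2$ can be made to occur with probability at least $1-4\epsilon n$.

### 3.2 Few or independent signals

The instance above has large signal sets, and its signals are correlated. In the worst case, both features are needed.

**Theorem 2** *Let $0<\delta<1/2$ and $\gamma=1-2\delta$.*

*(a) If each agent has at most $K$ signals, then $P(\pi_\theta=\psi^\delta)\le(K\delta/\gamma)^n/n!$.*

*(b) If the signals are mutually independent, then $P(\pi_\theta=\psi^\delta)\le(\delta(1-\delta)/\gamma^2)^n/n!$.*

*(c) Every $\psi$ with values in $[\delta,1-\delta]$ occurs with probability at least $(\delta/n)^n$ in some instance with independent, identically distributed binary signals.*

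**Proof**: For (a), fix a possible profile $\theta^*$ with $\pi_{\theta^*}=\psi^\delta$. Let $Z$ count the agents with $\theta_j=\theta^*_j$, and let $w_k=P(Z=k)$. For every $C$,

$$\mathbb E\big[(1-2x)\mathbf 1\{\theta_C=\theta^*_C\}\big]=\gamma(-1)^{|C|}P(\theta_C=\theta^*_C).$$

Multiplying by $(z-1)^{|C|}$ and summing over $C$ gives the polynomial identity

$$\mathbb E[(1-2x)z^Z]=\gamma\,\mathbb E[(2-z)^Z].$$

Comparing the absolute values of the coefficients of $z^k$, for $k<n$, yields

$$w_k\ge\gamma\sum_{l\ge k}\binom lk2^{l-k}w_l\ge\gamma w_k+2\gamma(k+1)w_{k+1}.$$

Thus $(k+1)w_{k+1}\le(\delta/\gamma)w_k$, and $P(\theta^*)=w_n\le(\delta/\gamma)^n/n!$. There are at most $K^n$ choices of $\theta^*$.

For (b), define $A_C$ as in the proof of Theorem 1, and condition on a value of $\theta_C$ for which $A_C$ occurs. For $j\notin C$, let $Y_j=\pi_\theta(C+j)-\pi_\theta(C)$. These variables are independent with mean zero, and $\mathbb E[(x-\pi_\theta(C))Y_j]=\mathbb E[Y_j^2]$. Therefore,

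$$0\le\mathbb E\Big[\Big(x-\pi_\theta(C)-\sum_{j\notin C}Y_j\Big)^2\Big]=\delta(1-\delta)-\sum_{j\notin C}\mathbb E[Y_j^2].$$

On $A_{C+j}$ we have $Y_j^2=\gamma^2$. Removing the conditioning gives $\gamma^2\sum_{j\notin C}P(A_{C+j})\le\delta(1-\delta)P(A_C)$. So the sums $a_k=\sum_{|C|=k}P(A_C)$ satisfy $\gamma^2(k+1)a_{k+1}\le\delta(1-\delta)a_k$. The bound follows from $a_0\le1$.

For (c), let each signal independently be 1 with probability $\epsilon=\delta/n$, and 0 otherwise. We will set $P(x=1\mid\theta)=1/2+f(\theta)$. Identify coalitions with their indicator vectors. At the all-ones profile,

$$\pi_\theta-\tfrac12=L^{\otimes n}f,\qquad L=\begin{pmatrix}1-\epsilon&\epsilon\\0&1\end{pmatrix}.$$

So we choose $f=(L^{-1})^{\otimes n}(\psi-\frac12)$. The absolute row sums of $L^{-1}$ are at most $(1+\epsilon)/(1-\epsilon)\le1/(1-2\epsilon)$. Since $|\psi-\frac12|\le\gamma/2$ and $(1-2\epsilon)^n\ge\gamma$, we have $|f|\le1/2$. The instance is therefore valid, and the all-ones profile has probability $\epsilon^n$. ∎

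For fixed $\delta$, the worst-case probability is thus $n^{-n}e^{O(n)}$ both for independent signals and for any fixed $K\ge2$.

## 4 Incentive compatible mechanisms

We now use the richness of the model to constrain payments. Fix $p\in(0,1)$, and let $\Psi$ be the set of functions $\psi:2^N\to(0,1)$ with $\psi(\emptyset)=p$. Let $\psi_{-i}$ be the restriction of $\psi$ to coalitions without $i$. An instance is *admissible* if $\pi_\theta\in\Psi$ for every possible $\theta$.

### 4.1 Posterior-based and shift neutral mechanisms

**Definition 2** *A* posterior-based *mechanism consists of functions $t_i:\Psi\times\{0,1\}\to\mathbb R$. In any admissible instance, it pays agent $i$ the amount $t_i(\pi_{\hat\theta},x)$ when the possible profile $\hat\theta$ is reported.*

Such a mechanism is *ex-interim incentive compatible* if, in every admissible instance, no agent can raise her expected payment by lying, given her signal and given that the others are truthful. It is *ex-post incentive compatible* if this holds even given the entire signal profile. In each case we count only lies that are certain, given what the agent knows, to produce a possible profile. Allowing more lies would only add constraints, so our necessary conditions hold however impossible reports are handled. The ex-post property implies the ex-interim property.

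For $c\in\mathbb R$, define a partial map $\sigma_{x,c}$ on $(0,1)$ by

$$s(\sigma_{x,c}(q),x)=s(q,x)+c.$$

It is strictly increasing, has inverse $\sigma_{x,-c}$, and is the identity for $c=0$. As a function of $(c,q)$, it is continuous and has an open domain.

**Definition 3** *An* $x$-shift at agent $j$ *applies one map $\sigma_{x,c}$ to every value $\psi(C)$ with $j\in C$, and leaves the other values alone. A mechanism is* shift neutral *if, for every agent $i$, every outcome $x$, and every $x$-shift $M$ at any agent,*

$$t_i(M\psi',x)-t_i(M\psi,x)=t_i(\psi',x)-t_i(\psi,x)$$

*whenever $\psi_{-i}=\psi'_{-i}$ and both $M\psi$ and $M\psi'$ are defined.*

In the game $v_x$, such a shift adds $c$ to the value of every coalition containing $j$. The standard axiom of *translation covariance* [13] says that $j$ then receives $c$ more and nobody else is affected. Shift neutrality asks only that the gain from changing one's report stay the same. It holds for every translation covariant solution concept, including nonlinear ones such as the prenucleolus. It also holds for all five information mechanisms in Section 4 of [6].

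### 4.2 Characterization

The first lemma is the recursion in Conitzer's proof of his Theorem 1, run on many profiles at once. A *partial profile* assigns signals to the members of a coalition, which may be empty. We describe priors by nonnegative weights, to be normalized at the end.

**Lemma 1** *Designate a filler signal for each agent. Let $W$ be a finite set of partial profiles that use no fillers, with targets $r:W\to(0,1)$. Let $\bar w$ denote $w$ completed with fillers. Starting from any weights, we can add positive weight to the states $(\bar w,0)$ and $(\bar w,1)$ for $w\in W$, and to no others, so that $P(x=1\mid w)=r(w)$ for all $w\in W$.*

**Proof**: Process $W$ in order of decreasing size. Suppose the states agreeing with $w$ currently have total weight $\mu_x$ with outcome $x$. Add $Br(w)-\mu_1$ to $(\bar w,1)$ and $B(1-r(w))-\mu_0$ to $(\bar w,0)$, with $B$ large enough that both are positive. This meets the target of $w$. The only members of $W$ that agree with $\bar w$ are restrictions of $w$, so no earlier target is disturbed. ∎

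A lie normally changes many posteriors at many profiles. The next lemma builds an instance in which it changes just one.

**Lemma 2** *Let $t$ be ex-interim incentive compatible, and let $i\in C$. Suppose that $\psi,\psi'\in\Psi$ differ only at $C$, and that $\psi(D)=q$ for all $D\supseteq C$. Then*

$$q\,t_i(\psi,1)+(1-q)\,t_i(\psi,0)\ge q\,t_i(\psi',1)+(1-q)\,t_i(\psi',0).\tag{2}$$

**Proof**: Give agent $i$ the signals $y,z,*$ and every other agent the signals $0,1,*$. Let $1_D$ be the partial profile assigning 1 to all members of $D$.

First, give the profile $(y,1_{N-i})$ weight $q$ with outcome 1 and weight $1-q$ with outcome 0.

Second, apply Lemma 1, with filler 0 for the agents other than $i$, to the partial profiles $(y,1_{D-i})$ with $i\in D$ and $D\not\supseteq C$. Use the targets $\psi(D)$. Each added state gives signal 0 to some member of $C-i$. So when $\theta_i=y$, the condition $\theta_{C-i}=1_{C-i}$ forces $\theta_{-i}=1_{N-i}$. The posterior at $(y,1_{D-i})$ is now $\psi(D)$ for every $D\ni i$, including the supersets of $C$.

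Third, apply Lemma 1 with filler $*$ to the following partial profiles.

- For each $D$ not containing $i$, give $1_D$ the target $\psi(D)$.
- For each partial profile $w$ of the other agents such that $(y,w)$ has positive weight, give $(z,w)$ the current posterior at $(y,w)$ as its target. The one exception is $(z,1_{C-i})$, whose target is $\psi'(C)$.

This step adds no weight to states with $\theta_i=y$. Every possible profile has positive weight with both outcomes, and the empty partial profile has target $p$, so the instance is admissible. Also, $(z,\theta_{-i})$ is possible whenever $(y,\theta_{-i})$ is.

Suppose that $i$ observes $y$ and reports $z$. The pre-characteristic function is unchanged unless $\theta_{C-i}=1_{C-i}$, that is, unless $\theta_{-i}=1_{N-i}$. In that case, which has positive probability, it changes from $\psi$ to $\psi'$, and the event has true probability $q$. Her incentive constraint is therefore exactly (2). ∎

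Shifts for a single outcome have only $n$ degrees of freedom, whereas $\Psi$ has dimension $2^n-1$. However, shifts for different outcomes do not commute. As in Barrington's simulation of circuits [3], commutators let us act on just those coalitions that contain several specified agents.

**Lemma 3** *Any member of $\Psi$ can be transformed into any other by finitely many shifts.*

**Proof**: Shifts are invertible, so reachability is an equivalence relation. We show, by downward induction on the size of a nonempty coalition $T=\{j_1,\ldots,j_k\}$, that functions differing only at $T$ are equivalent.

Fix $\psi$ and let $q=\psi(T)$. It suffices to move $q$ to any sufficiently close value by a sequence of shifts whose net effect is confined to coalitions containing $T$. Indeed, the induction hypothesis then lets us restore the values at strict supersets of $T$. Hence the equivalence classes on each line obtained by varying only $\psi(T)$ are open. Since $(0,1)$ is connected, each such line lies in one class.

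For small $r>0$, let

$$c=s(q,0)-s(\sigma_{1,r}(q),0),\qquad g=\sigma_{0,c}\circ\sigma_{1,r}.$$

Then $g(q)=q$, and $c\to0$ as $r\to0$. Any fixed point $z$ of $g$ satisfies $\tau(s(z,1)+r)-\tau(s(z,1))=c$. The left side is strictly increasing in $z$, because $\tau$ is strictly convex. So $q$ is the only fixed point of $g$.

For small $e\ge0$, define

$$f_1=\sigma_{1,e},\qquad f_{l+1}=f_l^{-1}\circ g^{-1}\circ f_l\circ g.$$

Let $G_j$ be the composition of two shifts that applies $g$ at the coalitions containing $j$. Let $F_1$ be the shift that applies $f_1$ at the coalitions containing $j_1$, and let

$$F_{l+1}=F_l^{-1}\circ G_{j_{l+1}}^{-1}\circ F_l\circ G_{j_{l+1}}.$$

The number of shifts in $F_k$ depends only on $k$. By continuity, we can fix $r>0$ and $e_0>0$ so small that all these compositions and their inverses are defined near $q$ and $\psi$, respectively, for every $e\in[0,e_0]$.

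By induction on $l$, the map $F_l$ applies $f_l$ at the coalitions containing all of $j_1,\ldots,j_l$, and changes nothing else. This is because, at any other coalition, one of the two maps in the commutator acts as the identity, and the other cancels against its inverse.

If $f_{l+1}(q)=q$, then $g$ fixes $f_l(q)$, and so $f_l(q)=q$. For $e>0$ we have $f_1(q)\ne q$, and hence $f_k(q)\ne q$. Because $f_k$ is increasing, $f_k(q)$ and $f_k^{-1}(q)$ then lie on opposite sides of $q$. Both are continuous in $e$ and equal $q$ at $e=0$. As $e$ ranges over $[0,e_0]$, they therefore cover a neighborhood of $q$. So $F_k$ and $F_k^{-1}$ provide the required moves. ∎

**Theorem 3** *Let $s$ be continuous and strictly proper. A posterior-based mechanism is shift neutral and ex-interim incentive compatible if and only if there are constants $\alpha^i_C\ge0$ and functions $h_i$ such that*

$$t_i(\psi,x)=\sum_{C\ni i}\alpha^i_C\,s(\psi(C),x)+h_i(\psi_{-i},x).\tag{3}$$

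*It is shift neutral and ex-post incentive compatible if and only if it has this form with $\alpha^i_C=0$ for all $C\ne N$.*

**Proof**: A mechanism of the form (3) is shift neutral, since an $x$-shift preserves each difference $s(\psi'(C),x)-s(\psi(C),x)$, and the $h_i$ terms cancel. Incentive compatibility follows as in [6]. Agent $i$ cannot affect $h_i$. For each $C\ni i$, the truth maximizes the expected score of $C$ given $\theta_C$, and hence also given $\theta_i$. If only $N$ has nonzero weight, the truth is optimal given $\theta$.

Conversely, suppose that $t$ is shift neutral and ex-interim incentive compatible, and fix $i$. We show, by downward induction on the size of $C\ni i$, that there is $\alpha^i_C\ge0$ with

$$t_i(\psi',x)-t_i(\psi,x)=\alpha^i_C\,[s(\psi'(C),x)-s(\psi(C),x)]\tag{4}$$

whenever $\psi$ and $\psi'$ differ only at $C$. This implies (3).

By the induction hypothesis, the left side of (4) is unaffected if we change $\psi$ and $\psi'$ in the same way at strict supersets of $C$. We may therefore set all those values to $\psi(C)$ and apply Lemma 2. So (2) holds, with $q=\psi(C)$, for *all* pairs that differ only at $C$. Write $\psi[q']$ for $\psi$ with its value at $C$ replaced by $q'$. We have shown that $(q',x)\mapsto t_i(\psi[q'],x)$ is weakly proper for every $\psi$.

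For $q'\ne q=\psi(C)$, define

$$Q_x(\psi,q')=\frac{t_i(\psi[q'],x)-t_i(\psi,x)}{s(q',x)-s(q,x)}.$$

Applying (1) to the numerator and to the denominator gives $Q_1\ge0$ and $Q_1/\kappa\le Q_0\le\kappa Q_1$, where $\kappa$ is the larger of $\omega(q)/\omega(q')$ and its reciprocal. Since $\kappa\to1$ as $q'\to q$, the quantities

$$d^+(\psi)=\limsup_{q'\to q}Q_x(\psi,q'),\qquad d^-(\psi)=\liminf_{q'\to q}Q_x(\psi,q')$$

lie in $[0,\infty]$ and do not depend on $x$.

Let $M$ be an $x$-shift defined at $\psi$. For $q'$ near $q$ we have $M(\psi[q'])=(M\psi)[q'']$, where $q'\mapsto q''$ is a homeomorphism between neighborhoods of $q$ and $(M\psi)(C)$. The shift preserves the denominator of $Q_x$, and by shift neutrality it preserves the numerator. Hence $d^\pm(M\psi)=d^\pm(\psi)$. This holds for both outcomes, so $d^+$ and $d^-$ are constant on $\Psi$ by Lemma 3.

The function $s(q',1)\mapsto t_i(\psi[q'],1)$ is nondecreasing on an open interval. By Lebesgue's theorem, a monotone function has a finite derivative almost everywhere. So the two constants equal one finite number $\alpha^i_C\ge0$. It follows that, for every $\psi$ and $x$, the function $s(q',x)\mapsto t_i(\psi[q'],x)$ has derivative $\alpha^i_C$ at every point. This proves (4).

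Finally, suppose that $t$ is also ex-post incentive compatible, and let $i\in C\ne N$. Let $\psi'$ be constantly $p$, and let $\psi$ agree with it except that $\psi(C)\ne p$. Apply Lemma 1 to all restrictions of $(y,1_{N-i})$ and $(z,1_{N-i})$, with targets given by $\psi$ and $\psi'$, respectively. The targets agree on shared restrictions, and the instance is admissible. At the first profile the event has probability $\psi(N)=p$. If $\alpha^i_C>0$, agent $i$ gains strictly by reporting $z$, which moves the posterior of $C$ to $p$ and changes no other posterior. So $\alpha^i_C=0$. ∎

It is observed in [6] that any solution concept can be applied to the game $v_x$. Theorem 3 shows that doing so can destroy truthfulness.

**Example 1** *Let $n=3$, and pay the prenucleolus [13] of $v_x$. Consider the games with $v(\{1,2\})=a\epsilon$, $v(\{1,3\})=b\epsilon$, $v(N)=\epsilon$, and all other values zero, where $a,b\in\{0,1\}$. For small $\epsilon>0$, each arises as $v_1$ from a member of $\Psi$, and these four members have the same $\psi_{-1}$. The prenucleolus is symmetric and lies in the core when the core is nonempty. So for $(a,b)=(0,0),(1,0),(0,1),(1,1)$, agent 1 receives $\epsilon/3,\ \epsilon/2,\ \epsilon/2,\ \epsilon$. The form (3) would require $\epsilon/3+\epsilon=\epsilon/2+\epsilon/2$. Hence this mechanism is not ex-interim incentive compatible, whichever continuous strictly proper rule is used.*

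### 4.3 Pivotal information mechanism

The pivotal information mechanism is $t_i(\psi,x)=s(\psi(N),x)-s(\psi(N-i),x)$. The first two properties below come from [6]. The third is a weakening of the second.

**Definition 4** *A mechanism has the* individual agent *property if $i$ receives $s(\pi_\theta(\{i\}),x)-s(p,x)$ whenever every other agent has only one signal. It has the* relative dummy *property if $i$ receives 0 at every possible profile where $\theta_{-i}$ determines $\theta_i$. It has the* null *property if an agent with only one signal receives 0.*

**Theorem 4** *Let $s$ be continuous and strictly proper. Among posterior-based, shift neutral mechanisms with the individual agent property, each of the following holds for the pivotal information mechanism and for no other:*

*(a) ex-post incentive compatibility and the null property;*

*(b) ex-interim incentive compatibility and the relative dummy property.*

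**Proof**: The pivotal mechanism is shift neutral and ex-post incentive compatible by Theorem 3. The properties in Definition 4 follow directly from its formula.

Conversely, in either case the mechanism has the form (3) and the null property. Given $\psi\in\Psi$, apply Lemma 1 to the agents in $N-i$ to realize $\psi_{-i}$, and give $i$ a single signal. The resulting pre-characteristic function is $D\mapsto\psi(D-i)$, and $i$ must receive 0. This determines $h_i(\psi_{-i},x)$, and gives

$$t_i(\psi,x)=\sum_{C\ni i}\alpha^i_C\,[s(\psi(C),x)-s(\psi(C-i),x)].$$

We claim that $\alpha^i_C=0$ whenever $i\in C\ne N$. In case (a), this is part of Theorem 3. In case (b), let $\psi$ equal $p$ everywhere, except that $\psi(C)=q\ne p$. Give the profile $1_N$ weight $p$ with outcome 1 and weight $1-p$ with outcome 0. Apply Lemma 1, with filler 0 and targets $\psi(D)$, to all $1_D$ with $D\notin\{N,N-i\}$. Every added state gives signal 0 to an agent other than $i$. So at $1_N$ the pre-characteristic function is $\psi$, and the other signals determine $i$'s signal. Her payment $\alpha^i_C[s(q,x)-s(p,x)]$ must be zero, which proves the claim.

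The individual agent property now gives $\alpha^i_N=1$. ∎

The last two examples show that neither shift neutrality nor incentive compatibility can be omitted.

**Example 2** *Let $n\ge2$, and let $\mu$ be the median of $p$, $\psi(N-i)$, and $\psi(N)$. Add $s(\mu,x)-s(\psi(N-i),x)$ to $i$'s pivotal payment. The added term vanishes if $\psi(N-i)$ equals $p$ or $\psi(N)$, so all the properties in Definition 4 hold. The number $\mu$ is the point closest to $\psi(N)$ in an interval that $i$ cannot affect. By (1), the expected score is single-peaked at the true probability, so the mechanism is ex-post incentive compatible. Yet it differs from the pivotal mechanism when $\psi(N)=p\ne\psi(N-i)$.*

**Example 3** *Let $n\ge3$, and choose distinct agents $j,k\ne i$. Multiply $i$'s pivotal payment by $1+(v_x(\{j,k\})-v_x(\{j\})-v_x(\{k\}))^2$. This factor is unaffected by $i$'s report and by $x$-shifts, and it equals 1 when the other agents have no information. So the mechanism is shift neutral and has all the properties in Definition 4, but it is not the pivotal mechanism.*

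## 5 Future research

The instance in Theorem 1 gives each agent $2^{n-1}$ bits. Theorem 2 shows only that signal sets of size $\Omega(n)$ are needed to give the alternating function probability $e^{-O(n)}$. It would be interesting to close this gap, perhaps with more economical secret sharing. On the mechanism design side, one would like to describe all truthful posterior-based mechanisms without assuming shift neutrality. One could also ask which nonlinear mechanisms become truthful when the priors are restricted, for instance to conditionally independent signals.

## References

[1] I. Arieli, Y. Babichenko, F. Sandomirskiy, and O. Tamuz. Feasible joint posterior beliefs. *Journal of Political Economy*, 2021.

[2] Y. Babichenko, I. Talgam-Cohen, H. Xu, and K. Zabarnyi. Multi-channel Bayesian persuasion. arXiv:2111.09789, 2021.

[3] D. A. Barrington. Bounded-width polynomial-size branching programs recognize exactly those languages in NC¹. *Journal of Computer and System Sciences*, 1989.

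[4] G. W. Brier. Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 1950.

[5] B. Brooks, A. Frankel, and E. Kamenica. Information hierarchies. *Econometrica*, 2022.

[6] V. Conitzer. Prediction markets, mechanism design, and cooperative game theory. *UAI*, pages 101–108, 2009. arXiv:1205.2654.

[7] E. Davis. Bounding changes in probability over time: It is unlikely that you will change your mind very much very often. Manuscript, New York University, 2013.

[8] S. Galperti and J. Perego. Games with information constraints: Seeds and spillovers. *Theoretical Economics*, 2025.

[9] J. Green and J.-J. Laffont. Characterization of satisfactory mechanisms for the revelation of preferences for public goods. *Econometrica*, 1977.

[10] T. Groves. Incentives in teams. *Econometrica*, 1973.

[11] M. Ito, A. Saito, and T. Nishizeki. Secret sharing scheme realizing general access structure. *IEEE Globecom*, 1987.

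[12] E. Kamenica and M. Gentzkow. Bayesian persuasion. *American Economic Review*, 2011.

[13] B. Peleg and P. Sudhölter. *Introduction to the Theory of Cooperative Games*. Springer, second edition, 2007.

[14] R. H. L. Sim, J. Fan, X. Tian, X. Xu, P. Jaillet, and B. K. H. Low. Incentivizing truthfulness and collaborative fairness in Bayesian learning. arXiv:2605.11889, 2026.

[15] J. Wolfers and E. Zitzewitz. Prediction markets. *Journal of Economic Perspectives*, 2004.

[16] S. Zheng, S. Cai, C. Xiao, Y. Cao, J. Qin, M. Yoshikawa, and M. Onizuka. Data overvaluation attack and truthful data valuation. arXiv:2502.00494, 2025.
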